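# Exponential lower bounds for recursive proofs with high-degree polynomial inequalities in 0–1 mixed integer programming

Claude

*Autonomous unpublished manuscript*

We study proofs of optimality for 0–1 mixed integer programs that generate polynomial inequalities in the original variables, reuse them freely, and branch. An inference may be any valid implication among a bounded number of inequalities. For each $d$ we construct single-commodity network design problems with $0,\pm1$ data, $n$ binary variables and polynomial size, on which every such proof of degree $d$ contains $2^{\Omega(n/d^3)}$ inequalities. For inequalities that are linear in the continuous variables we obtain $2^{\Omega(n/d^2)}$. These bounds hold for exact optimality and for exponentially small tolerances. On a related family with $N$ variables, exact proofs of unrestricted degree contain $2^{\Omega(N^{1/6})}$ monomials.

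*Key words:* Cutting planes, branch-and-cut, polynomial inequalities, Positivstellensatz calculus, network design, 0–1 mixed integer programs.

## 1. Introduction

Nemhauser and Wolsey [16] showed that one simple disjunctive step, applied recursively, generates every valid inequality for a feasible 0–1 mixed integer program. Their derivation enumerates all $2^n$ values of the binary variables. Much stronger steps have since been proposed, in which inequalities are multiplied together, squares are added and nonlinear inequalities are kept for later use. We ask whether a recursion of this kind can always avoid exponential growth.

We show that it cannot, even if the degree grows like a power of $n$, branching is allowed and all Boolean reasoning is free. For every $\theta>0$, proofs of degree $n^{1/3-\theta}$ can require $2^{n^{\Omega(1)}}$ inequalities. Here an inequality counts once, although it may have exponentially many terms. If the inequalities are linear in the continuous variables, the same holds for degree $n^{1/2-\theta}$. If terms are counted, no bound on the degree is needed. For fixed values of the binary variables, the hard programs are single-commodity flow problems.

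Exponential bounds are known for Chvátal–Gomory cuts [17], lift-and-project and split cuts [5, 6], and general branch-and-bound [9]. Sheshadri [19] and Itsykson (see [13]) recently treated Lovász–Schrijver proofs with reuse, where the reasoning has degree two. Proofs of higher degree were introduced in [10, 11]. Lower bounds on their length have been obtained when reuse is forbidden [1, 7, 10]; in [7] the degree is a power of the number of variables. Hirsch and Sluch [13] allow both reuse and disjunctions, for linear inequalities in integer variables without upper bounds. We know of no published superpolynomial bound on length that allows reuse together with polynomially large degree.

Most of the bounds just cited apply to pure 0–1 problems, and ours do not. We rely on the continuous variables, and we require the optimal value to be proved exactly or to within an exponentially small tolerance. Exactness plays a similar role in the example of Cook, Kannan and Schrijver [4].

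The argument borrows the counting of nearly feasible points from Haken [12], charges on an expander from Urquhart [21], the hiding of variables behind pointers from lifting theorems such as [8], and a dimension count from Smolensky [20]. The new step is Proposition 7. It shows that a polynomial which can locate a very small violation of flow balance yields low-degree predictors for many parities at once.

## 2. Recursive proofs with polynomial inequalities

Let $P$ be a polyhedron in variables $x\in\mathbb R^n$, $y\in\mathbb R^p$, $z\in\mathbb R$, and let $Z=\{0,1\}^n\times\mathbb R^{p+1}$. We wish to prove that $z\le0$, or at least $z<\varepsilon$, on $P\cap Z$. Equivalently, we wish to refute the *hypothesis* $z>0$ or $z\ge\varepsilon$. Three kinds of step are in common use.

(A) *Disjunctive steps.* From $g+\alpha(\pi x-\pi_0)\ge0$ and $g-\beta(\pi x-\pi_0-1)\ge0$, with $(\pi,\pi_0)$ integral and $\alpha,\beta\ge0$, derive $g\ge0$. For linear $g$ these are the split, or mixed integer rounding, inequalities [16].

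(B) *Algebraic steps.* From $g\ge0$ and $h\ge0$ derive $gh\ge0$, or $\alpha g+\beta h\ge0$ with $\alpha,\beta\ge0$. Also, write down any polynomial inequality that holds throughout $Z$. These steps contain the dynamic Lovász–Schrijver systems and the Positivstellensatz calculus [10, 11], and they generate Sherali–Adams and Lasserre cuts.

(C) *Branching.* Consider separately the cases $g\ge0$ and $-g\ge0$, or finitely many systems of inequalities in $x$ that cover $\{0,1\}^n$. An inequality derived in every case may be kept.

We use a model that contains all three. It resembles resolution over cutting planes [14] and the proof systems for SMT solvers in [18], but it does not charge for Boolean reasoning.

Fix an integer $m\ge3$. A *statement* is a Boolean combination of *atoms* $g(x,y,z)\ge0$, where $g$ is a real polynomial, and of *conditions* $x\in X$, where $X\subseteq\{0,1\}^n$ is arbitrary. A strict inequality is a negated atom. A *rule* is a statement that has at most $m$ distinct atoms and is true at every point of $Z$.

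Consider a finite set of statements, each of which is a rule, a constraint of $P$ or the hypothesis. It is a *refutation* if no choice of a vector $x\in\{0,1\}^n$ for the conditions, and of arbitrary truth values for the atoms, makes all the statements true. Its *length* is the number of distinct atoms.

**Proposition 1.** *Suppose that $-1\ge0$ is derived from $P$ and the hypothesis by* (A), (B) *and* (C), *using $L$ distinct polynomials. Then there is a refutation of length at most $L$ that uses the same polynomials.*

**Proof.** Each step (A) or (B) is a rule with at most three atoms. For a branching on $g$, take the rule "$g\ge0$ or $-g\ge0$". For each branching inequality $h(x)\ge0$, take the rule that makes this atom equivalent to the corresponding condition on $x$. Add the constraints used, the hypothesis, and the rule that negates $-1\ge0$.

Suppose all these statements are true. Then every branching has a case whose assumptions are true. By induction, every inequality derived under true assumptions is true. Hence $-1\ge0$ is true, a contradiction. □

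A polynomial has *type* $(d,\ell)$ if each of its monomials contains at most $d$ distinct variables from $x$ and $y$, of which at most $\ell$ are from $y$. Exponents and coefficients are unrestricted. A polynomial of degree $d$ has type $(d,d)$, and it has type $(d,1)$ if it is also linear in $y$.

## 3. A network design problem and its nearly feasible flows

Let $v\ge4$ be even and let $1\le\ell\le d$. Put
$$r=2^{22}m,\qquad b=2^{12}d^2,$$
and let $q$ be the least power of two with $q\ge2^{r+3}\ell$. Asymptotic notation hides constants that depend only on $m$. They are very large, and we have not tried to reduce them.

Let $G$ be a cubic bipartite multigraph on a set $V$ of $v$ vertices, with second eigenvalue at most $2\sqrt2$. Such graphs exist [15] and can be found in polynomial time [3]. By the eigenvalue bound on edge expansion, at least $(3-2\sqrt2)|U|/2\ge|U|/12$ edges leave any set $U$ with $|U|\le v/2$. It follows that
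$$\text{if } |W|<v/37,\text{ then } G-W \text{ has a component with more than } v/2 \text{ vertices.}\tag{1}$$
Indeed, otherwise summing over the components gives $3|W|\ge(v-|W|)/12$.

*The binary variables.* Let $\Sigma$ be the vector space with $q$ elements over $\mathbb F_2$, and let $S=\Sigma\times\Sigma$. The *$i$-component* of $s\in S$ is its first component if $i$ is a left vertex of $G$, and its second component otherwise.

For each $i\in V$ and each nonzero $a\in\Sigma$ there is a *block* $B(i,a)$ of $b$ binary variables. For $j\in B(i,a)$, let $a_j\in S$ have $i$-component $a$ and other component $0$. Let $J_i$ be the union of the blocks of $i$, and let $\kappa=|J_i|=(q-1)b$. Define
$$\pi_i(x)=\sum_{j\in J_i}x_ja_j\in S,$$
and let $f_i(x)\in\Sigma$ be the $i$-component of $\pi_i(x)$.

*The graph $H$.* Replace each edge $ii'$ of $G$ by a path of $2\kappa$ edges. Label the $\kappa$ edges nearest to $i$ with the elements of $J_{i'}$, and the others with the elements of $J_i$. Join one vertex $i_0\in V$ to a new vertex $o$ by a path labelled with the elements of $J_{i_0}$. Call the resulting graph $H$, orient it arbitrarily, let $\nu$ be its number of vertices, and write $j(e)$ for the label of $e$.

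Since $S$ has characteristic two, the functions $\pi_i$ extend to all vertices of $H$ so that
$$\pi_o(x)=0,\qquad \pi_{u'}(x)=\pi_u(x)+x_{j(e)}a_{j(e)}\quad\text{for every edge } e=(u,u').\tag{2}$$

The *territory* $H_i$ consists of the three half-paths from $i$ towards its neighbours in $G$, including their midpoints. Territories of adjacent vertices meet. Because $G$ is bipartite,
$$\text{the $i$-component of }\pi_u(x)\text{ is } f_i(x)\text{ for every vertex } u\text{ of } H_i.\tag{3}$$

*The network.* Its nodes are the pairs $(u,s)$, where $u$ is a vertex of $H$ and $s\in S$. The nodes $(o,s)$ with $s\ne0$ are sources. For each edge $e=(u,u')$, each $s\in S$ and each $\beta\in\{0,1\}$, there is a link from $(u,s)$ to $(u',s+\beta a_{j(e)})$. It carries a flow $y_{es\beta}$ of either sign. Write $x_e^1=x_{j(e)}$ and $x_e^0=1-x_{j(e)}$.

The polyhedron $P=P(v,d,\ell)$ is given by $0\le x\le1$ and
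$$-x_e^\beta\le y_{es\beta}\le x_e^\beta\quad\text{for every link},\tag{4a}$$
$$\text{net inflow at }(u,s)\ \ge\ z\quad\text{for every node that is not a source}.\tag{4b}$$
Thus each binary variable opens one set of links and closes another, and we maximize the demand $z$ that can be met at every node. The number $n$ of binary variables and the total number $N$ of variables satisfy
$$n=v\kappa=\Theta(v\ell d^2),\qquad N=\Theta(v\ell^3d^2).\tag{5}$$
There are $O(N)$ nonzero coefficients, all equal to $\pm1$.

By (2), the open links for a binary $x$ form $|S|$ disjoint copies of $H$. The copy indexed by $s_0\in S$ has the nodes $(u,\pi_u(x)+s_0)$. The copy with $s_0=0$ is the only one without a source, and we call it *isolated*.

**Proposition 2.** *The maximum of $z$ over $P\cap Z$ is $0$. The hypothesis $z>0$ has a refutation of length $O(N)$ whose atoms are linear in $(y,z)$ and have degree $O(\ell d^2)$.*

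**Proof.** The point $y=0$, $z=0$ is feasible for every $x$. Multiply (4b) by the indicator function of $\pi_u(x)=s$, which depends on at most $2\kappa$ variables, and sum. This gives
$$\sum\gamma_{es\beta}(x)\,y_{es\beta}-\nu z\ge0,$$
where by (2) the coefficient $\gamma_{es\beta}(x)$ vanishes whenever $x_e^\beta=1$. For each link, add $\max(\gamma_{es\beta},0)$ times $x_e^\beta-y_{es\beta}\ge0$ and $\max(-\gamma_{es\beta},0)$ times $x_e^\beta+y_{es\beta}\ge0$. These multipliers also depend on at most $2\kappa$ variables. On $Z$ the result is $-\nu z\ge0$. □

Linear refutations also exist, by [16], and they have length $2^nN^{O(1)}$.

We next construct points with $z=\varepsilon>0$ that violate only one constraint. Fix a spanning tree of $H$. Let $w^u$ be the flow on this tree with net inflow $1$ at every vertex other than $u$, so that $|w_e^u|\le\nu\le N$. Let the columns of $C$ be the signed incidence vectors of the fundamental cycles. For $e=(u,u')$, the vector $w^{u'}-w^u+\nu\mathbf 1_e$ is a circulation. Hence
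$$w^{u'}=w^u-\nu\mathbf 1_e+Cc^e,\qquad \|c^e\|_\infty\le\nu.\tag{6}$$

Introduce a vector $c$ of parameters, one for each fundamental cycle, and a parameter $t_{es}$ for each pair $(e,s)$. There are at most $N$ parameters. Let $p_u(x;c,t)$ be the point $(x,y,\varepsilon)$ with
$$y_{es\beta}=x_e^\beta\,\bigl(\varepsilon w_e^u+(Cc)_e+t_{es}\bigr).\tag{7}$$

A pair $(e,s)$ with $e=(u,u')$ is *selected* by $x$ if $s=\pi_u(x)$. The selected pairs correspond to the links of the isolated copy. Put $\delta=1/(9N)$. Let $\Omega(x)$ be the set of $(c,t)$ such that $0\le c\le\delta$, $t_{es}=0$ for selected pairs, and
$$6\delta w_e^o\le t_{es}\le6\delta w_e^o+\delta\quad\text{for all other pairs}.$$
In its free coordinates, $\Omega(x)$ is a cube of side $\delta$ on which every coordinate has absolute value at most $1$.

**Proposition 3.** *Let $\varepsilon N\le\delta$, $x\in\{0,1\}^n$ and $(c,t)\in\Omega(x)$. Then $p_u(x;c,t)$ satisfies every constraint of $P$ except* (4b) *at the node $(u,\pi_u(x))$.*

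**Proof.** Closed links carry no flow. An open link carries at most $\delta+N\delta+(6N+1)\delta\le1$ in absolute value.

On the isolated copy the flow is $\varepsilon w^u+Cc$. Its net inflow is $\varepsilon$ at every node except the one over $u$.

Consider a node of another copy that is not a source. Since $H$ has maximum degree $4$, the parameters $t$ contribute at least $6\delta-4\delta$ to its net inflow. The flow $\varepsilon w^u$ contributes at least $\varepsilon-\delta$, and $Cc$ contributes nothing. The total exceeds $\varepsilon$. □

## 4. Small values of polynomials and prediction of parities

We need two facts about polynomials. Let $\|h\|$ denote the Euclidean norm of the coefficient vector of $h$. For an integer $D\ge1$, put $\Gamma=(9ND)^{2D}$.

**Proposition 4.** *Let $h$ have degree at most $D$ in $M\le N$ variables, and let $\Omega\subseteq[-1,1]^M$ be an axis-parallel cube of side $\delta$. Then*

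(i) $|h|\le\Gamma\|h\|$ *on $\Omega$;*

(ii) $\|h(\cdot+\tau)-h\|\le\Gamma\|\tau\|_\infty\|h\|$ *whenever $\|\tau\|_\infty\le1$;*

(iii) *if $h\ne0$ and $\omega$ is uniform in $\Omega$, then* $\Pr\bigl[\,|h(\omega)|\le\theta\|h\|\,\bigr]\le4N(\Gamma\theta)^{1/D}$ *for every $\theta>0$.*

**Proof.** There are at most $(2N)^D$ monomials, which gives (i). Translation by $\tau$ changes a monomial by a polynomial whose coefficients have absolute sum at most $(1+\|\tau\|_\infty)^D-1\le2^D\|\tau\|_\infty$. This gives (ii).

By Markov's inequality for derivatives, a partial differentiation multiplies the maximum on $\Omega$ by at most $2D^2/\delta=18ND^2$. So the Taylor coefficients of $h$ at a point of $\Omega$ are at most $(18ND^2)^D\max_\Omega|h|$ in absolute value. Expanding about the origin, we get
$$\|h\|\le2^D(2N)^D(18ND^2)^D\max_\Omega|h|\le\Gamma\max_\Omega|h|.$$
The inequality of Brudnyi and Ganzburg [2] states that if $E$ is a measurable subset of relative volume $\rho>0$ of a convex body $\Omega\subset\mathbb R^M$, then $\max_\Omega|h|\le(4M/\rho)^D\sup_E|h|$. Taking $E=\{\omega\in\Omega:|h(\omega)|\le\theta\|h\|\}$ gives (iii). □

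The second fact is an approximate, direct product form of Smolensky's argument [20]. Consider $k$ groups, each consisting of $r$ blocks of $b$ binary variables, and put $K=kr$. Let $\gamma_i(x)\in\{0,1\}^r$ list the parities of the blocks in group $i$.

**Proposition 5.** *For $1\le i\le k$ and $\gamma\in\{0,1\}^r$, let $\Lambda_{i\gamma}$ be a nonnegative function of degree at most $2d$ on $\{0,1\}^{bK}$. Let $0\le 2k\eta<2^{-bK}$, and let $R$ be the set of $x$ such that, for every $i$,*
$$\Lambda_{i,\gamma_i(x)}(x)>0\quad\text{and}\quad\sum_{\gamma\ne\gamma_i(x)}\Lambda_{i\gamma}(x)\le\eta\,\Lambda_{i,\gamma_i(x)}(x).$$
*Then $|R|\le2^{bK}\cdot2^{1-K/8192}$.*

**Proof.** For a set $F$ of variables, write $\chi_F(x)=\prod_{j\in F}(1-2x_j)$. Let $Q=\prod_i\sum_\gamma\Lambda_{i\gamma}$, which is positive on $R$.

If $I$ is a union of blocks, then $\chi_I(x)=\prod_i\phi_i(\gamma_i(x))$ for some functions $\phi_i$ with values $\pm1$. Put
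$$Q_I=\prod_i\sum_\gamma\phi_i(\gamma)\Lambda_{i\gamma}.$$
Its degree is at most $2dk\le dK/2$. For $x\in R$, the ratio $Q_I(x)/Q(x)$ is the mean of $\prod_i\phi_i$ under a product distribution that gives the true parities probability at least $1-k\eta$. Therefore
$$|Q_I/Q-\chi_I|\le2k\eta\quad\text{on }R.\tag{8}$$

Given $F$, let $I$ be the union of the blocks of which $F$ contains more than half, and let $F'=F\triangle I$. Then $\chi_F=\chi_{F'}\chi_I$. Call $F$ *good* if $|F'|\le bK/2-dK$.

For a uniformly random $F$, each possible size of its intersection with a given block has probability at most $1/\sqrt b=1/(64d)$. So this size differs from $b/2$ by less than $2d$ with probability at most $1/16$. If $F$ is not good, this event occurs in more than $K/2$ blocks. Hence the fraction of sets that are not good is at most $2^K16^{-K/2}=2^{-K}$.

On $R$, define $\psi_F=\chi_{F'}Q_I/Q$ if $F$ is good, and $\psi_F=\chi_F$ otherwise. Consider the matrix
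$$A(x,x')=2^{-bK}\sum_F\chi_F(x)\psi_F(x'),\qquad x,x'\in R.$$
By (8) and the orthogonality of characters, each entry differs from that of the identity matrix by at most $2k\eta<1/|R|$. So $A$ is nonsingular, and the $\psi_F$ span a space of dimension $|R|$.

For good $F$, the function $Q\psi_F$ is the restriction of a polynomial of degree at most $bK/2-dK/2$. By Hoeffding's inequality, the multilinear polynomials of at most this degree form a space of dimension at most
$$2^{bK}\exp\bigl(-d^2K/(2b)\bigr)=2^{bK}\exp(-K/8192).$$
The other sets $F$ contribute at most $2^{bK}2^{-K}$ to the dimension. Adding the two bounds proves the claim. □

## 5. Polynomials that locate the violated constraint

From now on assume that
$$0<\varepsilon\le\Gamma^{-20N}=(9ND)^{-40ND}.\tag{9}$$
Fix a polynomial $g(x,y,z)$ of type $(d,\ell)$ and of degree at most $D$ in $y$. We study how its sign at $p_u$ depends on $u$.

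Put $g_u(x;c,t)=g(p_u(x;c,t))$. For $e=(u,u')$ and $s\in S$, put
$$\Delta_{es}(x;c,t)=g_u(x;c,t-\varepsilon\nu\mathbf 1_{es})-g_u(x;c,t).$$
We regard $g_u$ and $\Delta_{es}$ as polynomials in $(c,t)$ whose coefficients are functions on $\{0,1\}^n$. By (7), they have degree at most $D$, each monomial contains at most $\ell$ distinct variables $t_{es}$, and each coefficient has degree at most $d$ in $x$.

For such a polynomial $h$ and a set $T$ of pairs, let $\|h\|_{x,T}$ be the norm of $h(x;\cdot)$ after the variables indexed by $T$ are set to zero. Enlarging $T$ only deletes monomials, so it cannot increase this norm. We write $\|h\|_x$ when $T$ is the set of pairs selected by $x$.

If $(e,s)$ is not selected, the translation that defines $\Delta_{es}$ acts on a free variable. Proposition 4(ii) then gives
$$\|\Delta_{es}\|_x\le\Gamma N\varepsilon\,\|g_u\|_x.\tag{10}$$
If $(e,s)$ is selected, we use the identity
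$$(g_u+\Delta_{es})(x;c,t)=g_{u'}\Bigl(x;\;c-\varepsilon c^e,\;t+\varepsilon\nu\sum_{s'\ne s}\mathbf 1_{es'}\Bigr),$$
which follows from (6) and (7). This translation also acts only on free variables, so
$$\|g_u+\Delta_{es}-g_{u'}\|_x\le\Gamma N\varepsilon\,\|g_{u'}\|_x.\tag{11}$$

For $i\in V$, let $\mu_i(x)$ be the maximum of $\|g_u\|_x$ over the vertices $u$ of $H_i$. We say that $g$ *exposes* $i$ at $x$ if
$$\|\Delta_{es}\|_x>\sqrt\varepsilon\,\mu_i(x)\tag{12}$$
for some selected pair $(e,s)$ with $e$ in $H_i$.

**Example.** Let $g$ be the slack of (4b) at a node $(i,s)$ with $i\in V$. If $s=\pi_i(x)$, then on $\Omega(x)$ we have $g_i=-\nu\varepsilon$ and $g_u=0$ for $u\ne i$, and $i$ is exposed. If $s\ne\pi_i(x)$, the node meets no link of the isolated copy, and nothing is exposed. So this polynomial exposes $i$ only by guessing $\pi_i(x)$.

Let $\omega$ be uniform in $\Omega(x)$. Let $\hat\omega$ be a nearest point of $\Omega(x)$ whose coordinates are integer multiples of $\varepsilon$, so that $\|\hat\omega-\omega\|_\infty\le\varepsilon$.

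**Proposition 6.** *Fix $x\in\{0,1\}^n$. With probability at least $1-2^{-5v}$, the sign of $g(p_u(x;\hat\omega))$ is constant on the territory of each vertex that is not exposed at $x$.*

**Proof.** Suppose $i$ is not exposed, and write $\mu=\mu_i(x)$. If $\mu=0$, all the values on $H_i$ are zero. Otherwise let $u^*$ attain the maximum $\mu$.

By (11) and $\Gamma N\sqrt\varepsilon\le1$, adjacent vertices of $H_i$ satisfy $\|g_u-g_{u'}\|_x\le2\sqrt\varepsilon\,\mu$. Thus $\|g_u-g_{u^*}\|_x\le2N\sqrt\varepsilon\,\mu$ throughout $H_i$. By Proposition 4(i) and (ii),
$$|g_u(x;\hat\omega)-g_{u^*}(x;\omega)|\le\Gamma^2\varepsilon\mu+2N\Gamma\sqrt\varepsilon\,\mu\le3N\Gamma\sqrt\varepsilon\,\mu.$$
So all the signs agree unless $|g_{u^*}(x;\omega)|\le3N\Gamma\sqrt\varepsilon\,\mu$. By Proposition 4(iii) and (9), this has probability at most
$$4N\bigl(\Gamma^{3-10N}\bigr)^{1/D}\le4N(9N)^{-14N}.$$
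Summing over the $v\le N$ vertices completes the proof. □

It remains to show that few vertices are exposed. By (10) and (12), at an exposed vertex a selected pair stands out from all the unselected ones, and by (3) this reveals $f_i(x)$. However, $\|\Delta_{es}\|_x^2$ need not have low degree in $x$, because the set of deleted monomials depends on $x$. We therefore pass to a random subcube and delete the same monomials at all its points.

**Proposition 7.** *For $x$ uniform in $\{0,1\}^n$, the probability that $g$ exposes at least $v/(37m)$ vertices is at most $2^{2-5v}$.*

**Proof.** For each $i\in V$ choose, independently of $x$, a uniformly random $r$-tuple of linearly independent elements of $\Sigma$, and let $U_i$ be its span. Call the corresponding $r$ blocks of $i$ *free*. Let $X$ be the subcube of vectors that agree with $x$ outside the free blocks. Let $T$ be the set of pairs selected by at least one vector of $X$.

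*Step 1. Most exposures survive the passage to $T$.* Fix $x$, and let $(e,s)$ be a pair that $x$ does not select, with $e=(u,u')$. Suppose that $e$ lies on the path from a left vertex $i$ to a right vertex $i'$. Then $\pi_u(x')-\pi_u(x)\in U_i\times U_{i'}$ for every $x'\in X$. So $(e,s)\in T$ requires a fixed nonzero component of $s-\pi_u(x)$ to lie in one specified random subspace. The same holds on the path to $o$, with the subspace $U_{i_0}$. Hence
$$\Pr[(e,s)\in T]\le\frac{2^r-1}{q-1}\le\frac1{8\ell}.$$

For each exposed $i$, fix a pair that satisfies (12). Each monomial contributing to $\|\Delta_{es}\|_x^2$ is deleted by $T$ with probability at most $1/8$. So with probability at least $3/4$, at most half of this squared norm is lost. In that case
$$\|\Delta_{es}\|_{x,T}^2>\tfrac12\,\varepsilon\,\mu_i(x)^2,\tag{13}$$
and we say that $i$ *survives*. With probability at least $1/2$, at least half of the exposed vertices survive. Thus, if at least $v/(37m)$ vertices are exposed at $x$, then with probability at least $1/2$ there are at least $k=\lceil v/(74m)\rceil$ survivors.

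*Step 2. A survivor gives a prediction.* Now condition on the tuples and on $X$. Then $T$ is fixed and $x$ is uniform in $X$. For $i\in V$ and $\sigma\in\Sigma$, define
$$\Lambda_{i\sigma}(x)=\sum\|\Delta_{es}\|_{x,T}^2,$$
where the sum is over the edges $e$ of $H_i$ and all $s$ with $i$-component $\sigma$. This is a sum of squares of a fixed set of coefficients. It is therefore a nonnegative function of degree at most $2d$ on $X$.

Suppose that $i$ survives at $x$. By (3) and (13),
$$\Lambda_{i,f_i(x)}(x)>\tfrac12\,\varepsilon\,\mu_i(x)^2\ge0.$$
By (3), the pairs that occur in $\Lambda_{i\sigma}$ for $\sigma\ne f_i(x)$ are not selected by $x$. There are at most $N$ of them. Since $T$ contains all pairs selected by $x$, (10) gives
$$\sum_{\sigma\ne f_i(x)}\Lambda_{i\sigma}(x)\le N\bigl(\Gamma N\varepsilon\,\mu_i(x)\bigr)^2\le\eta\,\Lambda_{i,f_i(x)}(x),\qquad\eta=2N^3\Gamma^2\varepsilon.$$
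By (9), $2N\eta<2^{-N}$.

*Step 3. Counting.* Because the tuples are linearly independent, the values of $f_i$ on $X$ correspond bijectively to the parity vectors of the $r$ free blocks of $i$. Use this correspondence to index the functions $\Lambda_{i\sigma}$ by parity vectors, and discard those $\sigma$ that do not occur.

Fix $k$ vertices, and fix the free variables of all other vertices. Proposition 5 applies, since $bK\le N$, and
$$K/8192=kr/8192\ge512v/74\ge6v.$$
So all $k$ vertices survive with probability at most $2^{1-6v}$. There are at most $2^v$ choices of the vertices. Hence the probability of at least $k$ survivors is at most $2^{1-5v}$, and Step 1 gives the claim. □

## 6. The length of recursive proofs

We first show that a limited collection of polynomials cannot tell the nearly feasible points apart.

**Theorem 8.** *Let $\varepsilon$ satisfy* (9). *Let $\mathcal G$ be a set of at most $2^v$ polynomials of type $(d,\ell)$ and of degree at most $D$ in $y$. For more than half of the vectors $x\in\{0,1\}^n$ there are points $p_i=(x,y^i,\varepsilon)$, $i\in V$, with $y^i\in\varepsilon\mathbb Z^p$, such that*

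(i) *each constraint of $P(v,d,\ell)$ is violated by at most one of the points;*

(ii) *for any $m$ or fewer members of $\mathcal G$, there is a set of more than $v/2$ indices $i$ on which each of them has constant sign at $p_i$.*

**Proof.** Choose $x$ and then $\hat\omega$ at random, and put $p_u=p_u(x;\hat\omega)$. Proposition 3 gives (i).

By Propositions 6 and 7, the following holds except with probability at most $2^v\cdot2^{3-5v}<1/2$. Every member of $\mathcal G$ exposes fewer than $v/(37m)$ vertices, and it has constant sign on the territory of each other vertex.

Given at most $m$ members, let $W$ be the set of vertices exposed by at least one of them. Then $|W|<v/37$, so by (1) the graph $G-W$ has a component with more than $v/2$ vertices. Territories of adjacent vertices meet. Hence each of the given polynomials has constant sign on this component. □

**Theorem 9.** *Let $P=P(v,d,\ell)$.*

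(a) *If $\varepsilon$ satisfies* (9), *every refutation of $z\ge\varepsilon$ whose atoms have type $(d,\ell)$ and degree at most $D$ in $y$ has length greater than $2^v$.*

(b) *Every refutation of $z>0$ whose atoms have type $(d,\ell)$ has length greater than $2^v$, whatever their degrees.*

*In both cases $v=\Omega\bigl(n/(\ell d^2)\bigr)$.*

**Proof.** Suppose there is a refutation of length at most $2^v$. In case (b), let $D$ bound the degrees of its atoms and choose $\varepsilon$ to satisfy (9). Apply Theorem 8 to its polynomials.

Evaluate the conditions at the resulting vector $x$. Declare an atom true if it holds at more than half of the points $p_i$. The hypothesis is true because it holds at every $p_i$, and the constraints are true by (i).

By (ii), the declared values of the atoms of any one rule are their actual values at some $p_i$. The rule holds at this point, since $p_i\in Z$. So every statement is true, a contradiction. The estimate for $v$ is (5). □

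For proofs of degree $d$, take $\ell=D=d$. The length is then at least $2^{\Omega(n/d^3)}$, on a program with $O(nd^2)$ nonzero coefficients. For proofs of degree $d$ that are linear in $y$, take $\ell=D=1$. The length is then at least $2^{\Omega(n/d^2)}$, on a program with $O(n)$ nonzero coefficients. In both cases $\varepsilon$ can be written with polynomially many digits.

For fixed $d$, the enumeration in [16] is therefore optimal up to the constant in the exponent. On the other hand, when $\ell=1$, Proposition 2 shows that a single combination of the constraints with multipliers of degree $O(d^2)$ is enough.

The proof of (a) uses the rules only at points with $y\in\varepsilon\mathbb Z^p$. So (a) remains true if the flows are required to be integer multiples of $\varepsilon$, and cuts and branchings may exploit this requirement.

Finally we remove all restrictions on the polynomials and count their terms instead. A *term* is a real multiple of a product of powers of the variables and of the complements $1-x_j$. The *size* of a refutation is the total number of terms used to write its atoms. Let $P^*(v)$ be obtained from $P(v,v,v)$ by replacing each link with two parallel links, each subject to (4a). By (5), it has $N^*=\Theta(v^6)$ variables.

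**Theorem 10.** *Every refutation of $z>0$ for $P^*(v)$ has size at least $2^v=2^{\Omega((N^*)^{1/6})}$.*

**Proof.** We use the standard device of a random restriction. Suppose the size is less than $2^v$. Call a term *wide* if it involves more than $v$ distinct variables from $x$ and $y$.

Choose $x$ uniformly, and set the flow to zero on one randomly chosen link of each parallel pair. A wide term vanishes identically in the remaining variables, except with probability at most $2^{-v-1}$. Hence we can fix the choice of links so that all wide terms vanish for more than half of the vectors $x$.

Delete the wide terms from every atom, and set the chosen flows to zero. This gives at most $2^v$ polynomials of type $(v,v)$ in the variables of $P(v,v,v)$. Apply Theorem 8 to them, with $D$ a bound on their degrees and $\varepsilon$ as in (9). Some $x$ both satisfies its conclusion and makes all wide terms vanish.

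Extend the points $p_i$ by zero on the chosen links. The original polynomials agree with the shortened ones at these points. So (i) holds for $P^*(v)$, and (ii) holds for the original polynomials. The majority assignment in the proof of Theorem 9 again makes every statement true, a contradiction. □

By Proposition 1, Theorem 10 applies to the Positivstellensatz calculus with branching, with no restriction on degrees, coefficients or reuse.

## 7. Conclusions

Polynomial inequalities of high degree, even when combined with reuse and branching, do not remove exponential growth from proofs of exact optimality for 0–1 mixed integer programs. The obstruction already occurs when the continuous part is a single-commodity flow.

For inequalities linear in $y$, our bound becomes trivial near degree $\sqrt n$. Going substantially further in this model would need new lower bounds for Boolean functions. To see this, take an infeasible program of polynomial encoding length. For each $x$, integer Farkas multipliers can be computed in polynomial time. Suppose each of their bits has probabilistic degree at most $d$, meaning that some random real polynomial of degree $d$ equals it at each $x$ with probability at least $2/3$.

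Majority voting then gives a random vector of polynomials of degree $O(d\log n)$ that is correct at each $x$ with probability at least $1/2$. Some $n+1$ samples cover the cube. Multiplying the constraints by these samples and summing gives a refutation of polynomial length. A superpolynomial bound for an explicit family at degree $n^{1/2+\theta}$ would therefore yield a polynomial-time function of probabilistic degree $n^{1/2+\Omega(1)}$. To our knowledge no such function is known.

Two problems remain: (a) obtain comparable bounds for the steps (A)–(C) at a fixed tolerance, or for pure 0–1 programs; (b) decide whether $n/d^3$ can be replaced by $n/d^2$ for general polynomials of degree $d$.
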